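# Training Deep Residual Generators to Any Accuracy from Rank Statistics Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit generative model can be trained without a discriminator by ranking each data point among $K$ simulated ones, as proposed by de Frutos et al. (2024a). Their theory is univariate, identifies the data distribution only when $K$ is unbounded, and does not say whether training finds it. In this work we prove that the same statistic, with any fixed $K\ge2$, suffices to train a deep generator in any dimension. The learner sees each data point through a single rank and updates all layers together by projected stochastic gradient descent. The generator is a residual network with fixed hidden units, trainable output weights and trainable noise variances.

Fix an accuracy, a bound on the data density and a bound on the initialization. If the network is wide and deep enough, and is trained long enough with a small enough step size, it reaches that accuracy in Wasserstein distance with high probability, for every such density on the unit ball. The thresholds do not depend on the density, although we do not estimate them. After a small dithering of the data, the result covers every distribution on the ball. The proof uses no annealing, no linearization of the network and no assumption on the training trajectory.

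## 1 Introduction

An implicit generative model produces samples by passing random noise through a neural network. Adversarial training of such models (Goodfellow et al., 2014) is often unstable and may drop modes. As an alternative, de Frutos et al. (2024a) use the rank $A_K$ of a real data point among $K$ model samples. When the model is correct, $A_K$ is uniform on $\{0,\dots,K\}$, whatever the data distribution. They prove that uniformity for every $K$ forces the model to be correct, and they train by flattening the histogram of ranks.

A converse of this kind describes the global minimum of a loss. Mode dropping, however, depends on where gradient descent ends. The loss is not convex in the weights, and collapsed models can be stationary. The convergence results that we know of let the samples move freely, treat special generators, or assume a gradient inequality along the trajectory (see Section 6).

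In this work we prove that ranks suffice for end-to-end training. We keep the statistic $A_K$ but replace the histogram loss with a different update. For $K=2$ and dimension $d\ge2$, the rule is as follows. Draw two model samples and a random reference point. If the data point is closer to the reference than both samples, pull the closer sample in. If it is farther than both, push the farther sample out. Apart from a penalty on samples outside the unit ball, nothing else is done.

Our main result, Theorem 3, states that backpropagating this rule through a sufficiently large residual network learns any bounded density on the ball to a prescribed accuracy. The density may be discontinuous and its support disconnected. The guarantee is invariant: one network, one step size and one number of steps serve all densities with the same bound. To our knowledge, it is the first such guarantee for end-to-end training of a deep, nonlinear implicit generator.

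The proof has three ingredients.

1. The mean update is a Coulomb field. If it vanishes at the model's own samples and the model density is square integrable, the model is correct.
2. Square integrability comes from training. If the model is too concentrated, the gradient raises the noise variances of the top layers.
3. If the weights have root mean square size $B$, a fraction of order $(1+B)^{-2}$ of the layers, those at the top, still compose to nearly the identity. These layers keep the slope of the loss above a multiple of $1/(1+B)$ until the model is accurate. This function is not integrable, so a finite initial loss cannot carry the weights arbitrarily far.

## 2 Preliminaries

In this section we state the problem and describe the generator.

### 2.1 Problem statement

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal P_M$ be the set of probability density functions (pdfs) that are bounded by $M$ and vanish outside $\mathbb B$. The data are i.i.d. with an unknown pdf $p\in\mathcal P_M$. The aim is to bring the model pdf $\tilde p$ close to $p$ in the Wasserstein distance $W_1$.

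Throughout, $y,y'\sim p$ and $\tilde y,\tilde y'\sim\tilde p$ are independent. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d)$. A pdf is *regular* if it is bounded and has a finite first moment.

### 2.2 Deep implicit generative models

Fix $a_{\min}>0$ and a dense sequence $(w_j,b_j)_{j\ge1}$ in $\mathbb R^{d+1}$. An i.i.d. Gaussian sequence is almost surely dense. The hidden units are $\phi_j(u)=\tanh(w_j\cdot u+b_j)$.

A generator of width $m$ and depth $D$ starts from $u_0=g_\vartheta(z_0)$, computes

$$
\bar u_l=u_{l-1}+\frac1D v_l(u_{l-1}),\qquad u_l=\bar u_l+\sqrt{\frac{2a_l}{D}}\,z_l,\qquad v_l(u)=H_lu+\sum_{j=1}^m c_{lj}\phi_j(u) \tag{1}
$$

for $l=1,\dots,D$, and outputs $\tilde y=u_D$. The noises $z_0,\dots,z_D$ are independent, and $z_1,\dots,z_D$ are standard Gaussian. The trainable parameters of layer $l$ are $\theta_l=(H_l,c_{l1},\dots,c_{lm},a_l)$, where $H_l\in\mathbb R^{d\times d}$, $c_{lj}\in\mathbb R^d$ and $a_l\ge a_{\min}$.

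The *input network* $g_\vartheta$ is trained as well, and it may have any finite architecture. We only require that it be $C^2$ in $\vartheta$, and that it and these derivatives be bounded for bounded $\vartheta$, uniformly in $z_0$. It may be a constant, or a pretrained generator with smooth activations and bounded noise.

Let $\Theta$ be the set of all $\theta=(\vartheta,\theta_1,\dots,\theta_D)$. The output pdf $\tilde p_\theta$ is always regular. We measure the size of the weights by

$$
B(\theta)=\Big(\frac1D\sum_{l=1}^D|\theta_l|^2\Big)^{1/2}.
$$

The letter $C$ denotes constants that depend only on $d$ and $M$ and, in statements about the network, on $a_{\min}$ and $\phi_1,\dots,\phi_m$. They never depend on $D$ or $p$. Since $u\cdot\nabla\phi_j(u)$ is bounded,

$$
|v_l(u)|\le C|\theta_l|(1+|u|),\qquad |\nabla v_l(u)|+|\nabla^2v_l(u)|+|\nabla v_l(u)u-v_l(u)|\le C|\theta_l|. \tag{2}
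$$

## 3 Rank statistics in any dimension

In Section 3.1 we turn one rank into a correction for each model sample and compute its mean. In Section 3.2 we prove that, among square-integrable pdfs, only the correct model makes this mean vanish.

### 3.1 Uniform ranks along a random slice

Let $\omega_d$ be the area of the unit sphere, with $\omega_1=2$, and set

$$
S(u)=\frac{u}{\omega_d|u|^d},\qquad S(0)=0 .
$$

For $q\in L^1\cap L^2$, the weak derivatives of $S*q$ are obtained from $q$ by the Fourier multipliers $\xi_i\xi_j/|\xi|^2$. Hence

$$
\operatorname{div}(S*q)=q,\qquad \|\nabla(S*q)\|_2=\|q\|_2 . \tag{3}
$$

We also fix $R_1$ such that $|S(u)|\le\frac12$ whenever $|u|\ge R_1$.

We define a random *slice* $f$ as follows. If $d=1$, take $f(u)=u$. If $d\ge2$, draw a reference point $x$ from the Cauchy pdf $\nu(x)\propto(1+|x|^2)^{-(d+1)/2}$ and take

$$
f(u)=-\frac{|u-x|^{2-2d}}{(2d-2)\,\kappa_d\,\nu(x)},\qquad \kappa_d=\omega_d\int_{s_1>1/2}\frac{s_1}{|s|^{2d}}\,ds<\infty .
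$$

This is an increasing function of the distance to $x$.

Given independent model samples $\tilde y_1,\dots,\tilde y_K$, with $K\ge2$, the rank statistic is

$$
A_K=\#\{i: f(\tilde y_i)<f(y)\}.
$$

Ties have probability zero. If $\tilde p=p$, then $A_K$ is uniform on $\{0,\dots,K\}$ by exchangeability.

To keep the samples from drifting away we use the penalty $V(u)=\psi(|u|)$, where $\psi(t)=(t-1)_+-\arctan\big((t-1)_+\big)$. It vanishes on $\mathbb B$, is $C^2$ with bounded first and second derivatives, and satisfies $\Delta V\ge0$. Moreover, $\psi'>0$ on $(1,\infty)$ and $\psi'\ge\frac34$ on $[3,\infty)$.

Let $k_i\in\{1,\dots,K\}$ be the position of $f(\tilde y_i)$ among the $K$ model values in increasing order. The *residual* of sample $i$ is

$$
r_i=\Big(\mathbf 1\{A_K<k_i\}-\frac{k_i-1}{K-1}\Big)\nabla f(\tilde y_i)+\nabla V(\tilde y_i). \tag{4}
$$

It involves the data only through $A_K$.

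**Lemma 1.** *Let $\tilde p$ be regular. Given $\tilde y_i$ and the noise that produced it, $r_i$ has mean $\rho(\tilde y_i)$, where*

$$
\rho=S*(p-\tilde p)+\nabla V .
$$

*Proof.* The bracket in (4) is the average over $j\ne i$ of $\mathbf 1\{f(y)<f(\tilde y_i)\}-\mathbf 1\{f(\tilde y_j)<f(\tilde y_i)\}$. For $d=1$, the claim follows from $\mathbf 1\{y<u\}=S(u-y)+\frac12$, valid for $u\neq y$.

For $d\ge2$, fix $u\ne y$, put $e=(u-y)/|u-y|$ and substitute $x=u-|u-y|s$. The condition $|y-x|<|u-x|$ becomes $s\cdot e>\frac12$. Hence

$$
\mathbb E_x\big[\mathbf 1\{f(y)<f(u)\}\nabla f(u)\big]=\frac{|u-y|^{1-d}}{\kappa_d}\int_{s\cdot e>1/2}\frac{s}{|s|^{2d}}\,ds=S(u-y).
$$

With absolute values inside, the same computation gives $C|u-y|^{1-d}$. We may therefore average over $y$, and likewise over $\tilde y_j$. ∎

### 3.2 A converse theorem

Training only senses $\rho$ at points where the model has mass. This is not always enough. For $d=1$, a point mass at a median of $p$ has $\rho(\tilde y)=0$. Such examples disappear when the model pdf is square integrable.

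**Theorem 1.** *Let $p\in\mathcal P_M$ and let $\tilde p\in L^2$ be a pdf. If $\rho(\tilde y)=0$ almost surely, then $\tilde p=p$ almost everywhere.*

*Proof.* The weak gradient of a Sobolev function vanishes almost everywhere on its zero set (Lieb and Loss, 2001, Theorem 6.19). By (3), $\operatorname{div}\rho=p-\tilde p+\Delta V$, so this function vanishes almost everywhere on $\{\tilde p>0\}$. It follows that

$$
\tilde p\le p+\Delta V\quad\text{almost everywhere.} \tag{5}
$$

Thus $p-\tilde p$ is bounded and integrable, with integral zero. Consequently $S*(p-\tilde p)$ is continuous and tends to zero at infinity. Since $|\nabla V|\ge\frac34$ far from the origin, the support of $\tilde p$ is compact. By continuity, $\rho$ vanishes on it.

Let $x_0$ be a point of the support with the largest norm $t$, and suppose that $t>1$. Newton's theorem for radial densities (Lieb and Loss, 2001, Theorem 9.7) and the divergence theorem give

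$$
\int_{t\mathbb B}S(x_0-u)\Delta V(u)\,du=S(x_0)\int_{t\mathbb B}\Delta V=\nabla V(x_0).
$$

Therefore

$$
0=x_0\cdot\rho(x_0)=\int_{t\mathbb B}\big[x_0\cdot S(x_0-u)\big]\,(p+\Delta V-\tilde p)(u)\,du .
$$

The first factor is positive in the open ball, and the second is nonnegative by (5). So $\tilde p=p+\Delta V$ on $t\mathbb B$. Both pdfs have mass one there, whence $0=\int_{t\mathbb B}\Delta V=\omega_dt^{d-1}\psi'(t)$. This is a contradiction.

Hence $\tilde p$ is supported in $\mathbb B$. There (5) reads $\tilde p\le p$, and the two pdfs are equal. ∎

## 4 The loss function

We now identify the loss that the residuals descend, and prove a stable form of Theorem 1.

### 4.1 Definition and basic bounds

Let $\Phi(u)$ be $|u|/2$ for $d=1$, $(2\pi)^{-1}\log|u|$ for $d=2$, and $-|u|^{2-d}/((d-2)\omega_d)$ for $d\ge3$. Then $\nabla\Phi=S$ and

$$
|\Phi(u)|\le C\big(|u|+|S(u)|\big)\qquad(u\neq 0). \tag{6}
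$$

For regular $\tilde p$, define

$$
\mathcal L=\mathbb E\Phi(\tilde y-y)-\tfrac12\mathbb E\Phi(\tilde y-\tilde y')-\tfrac12\mathbb E\Phi(y-y')+\mathbb EV(\tilde y).
$$

Set $\beta=2d/(2d-1)$. Its conjugate exponent is $2d$.

**Lemma 2.** *Let $p\in\mathcal P_M$, let $\tilde p$ be regular, and put $Q=1+\|\tilde p\|_2^2$.*

*(a) If $U$ is any of $\tilde y-y$, $\tilde y-\tilde y'$, $y-y'$, then $\mathbb E|S(U)|^\beta\le CQ$.*

*(b) $\mathbb E|\rho(\tilde y)|^\beta+\mathbb E|\nabla\rho(\tilde y)|\le CQ$.*

*(c) $\mathbb E|\tilde y|\le4\,\mathbb E[\tilde y\cdot\rho(\tilde y)]+CQ$.*

*(d) $0\le\mathcal L\le C(Q+\mathbb E|\tilde y|)$ and $W_1(p,\tilde p)\le C(\sqrt{\mathcal L}+\mathcal L)$.*

The proof is given in the Appendix.

### 4.2 Approximately balanced models

We call a regular pdf $\tilde p$ *$(m,\eta)$-balanced* for $p$ if

- (B1) $\mathbb E\operatorname{div}\rho(\tilde y)\ge-\eta$;
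- (B2) $|\mathbb E[\tilde y\cdot\rho(\tilde y)]|\le\eta$;
- (B3) $|\mathbb E[\phi_j(\tilde y)\rho(\tilde y)]|\le\eta$ for $j=1,\dots,m$.

These conditions say that little is gained by adding noise to the output, by rescaling it, or by moving it along a hidden unit. By (3),

$$
\mathbb E\operatorname{div}\rho(\tilde y)=\int(p+\Delta V)\,\tilde p-\|\tilde p\|_2^2\le C-\|\tilde p\|_2^2 . \tag{7}
$$

So (B1) rules out collapse.

**Theorem 2.** *For every $\epsilon>0$ there are $m_0$ and $\eta>0$ such that, for all $p\in\mathcal P_M$, every $(m_0,\eta)$-balanced $\tilde p$ has $\mathcal L\le\epsilon$. If $m_0$ and $\eta$ are allowed to depend on $p$, one can also ensure that $\|\tilde p-p\|_2\le\epsilon$.*

*Proof.* Let $\tilde p_n$ be $(n,1/n)$-balanced for $p_n\in\mathcal P_M$, with field $\rho_n$. For the first claim, it suffices to show that $\mathcal L\to0$ along a subsequence. We omit the index $n$ from the random variables.

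By (B1) and (7), $\|\tilde p_n\|_2$ is bounded. By (B2) and Lemma 2(c), so is $\mathbb E|\tilde y|$. Pass to a subsequence along which $p_n$ and $\tilde p_n$ converge, in distribution and weakly in $L^2$, to pdfs $p\in\mathcal P_M$ and $\tilde p\in L^2$. Let $\rho$ be their field.

By Lemma 2(a), $S(\tilde y-y)$ and $S(\tilde y-\tilde y')$ are uniformly integrable. The only discontinuity of $S$ is at zero, where the limiting differences have no mass. Hence $\rho\tilde p$ is integrable and

$$
\mathbb E[h(\tilde y)\rho_n(\tilde y)]\to\int h\rho\,\tilde p\qquad\text{for every bounded continuous }h. \tag{8}
$$

By (B3), the right side vanishes for every $h=\phi_j$. We argue as in Cybenko (1989). By dominated convergence, it vanishes for every function $\tanh(w\cdot u+b)$, and then for every $\operatorname{sign}(w\cdot u+b)$, constants included. So $\rho\tilde p$ has integral zero over every half-space, and its Fourier transform vanishes. Thus $\rho\tilde p=0$, and Theorem 1 gives $\tilde p=p$.

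It remains to control the tails. Let $\Pi$ be the projection onto $\mathbb B$ and put $\zeta(u)=u-\Pi(u)$. The map $\zeta$ is 1-Lipschitz, and $\zeta(\tilde y)\to0$ in probability. By (B2), and by (8) applied to the components of $\Pi$, the following quantity tends to zero:

$$
\mathbb E[\zeta(\tilde y)\cdot\rho_n(\tilde y)]=\mathbb E\big[|\zeta(\tilde y)|\psi'(|\tilde y|)\big]+\mathbb E[\zeta(\tilde y)\cdot S(\tilde y-y)]-\tfrac12\mathbb E\big[(\zeta(\tilde y)-\zeta(\tilde y'))\cdot S(\tilde y-\tilde y')\big].
$$

The first term is at least $\frac34\mathbb E|\zeta(\tilde y)|-o(1)$. The second is nonnegative, because $|y|\le1$. In the third, pairs with $|\tilde y-\tilde y'|\ge R_1$ contribute at most $\frac12\mathbb E|\zeta(\tilde y)|$ in absolute value. For the remaining pairs, $|\zeta(\tilde y)-\zeta(\tilde y')|$ is at most $R_1$ and tends to zero in probability, so they contribute $o(1)$.

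We conclude that $\mathbb E|\zeta(\tilde y)|\to0$. Hence $\mathbb EV(\tilde y)\to0$ and $|\tilde y|$ is uniformly integrable. By (6), the three variables $\Phi(U)$ in the definition of $\mathcal L$ are uniformly integrable. They have the same limit law, so $\mathcal L\to0$.

For the second claim, take $p_n=p$. Then (B1) and (7) give

$$
\|\tilde p_n\|_2^2\le\int(p+\Delta V)\tilde p_n+\frac1n\longrightarrow\|p\|_2^2 .
$$

Together with weak convergence, this implies $\|\tilde p_n-p\|_2\to0$. ∎

## 5 Global convergence of training

### 5.1 The algorithm and the main result

> **Algorithm 1.** Training from ranks
>
> **Input:** initial parameters $\theta^0\in\Theta$; number of samples $K\ge2$; step size $\gamma$; number of steps $N$.
>
> **For** $t=0,\dots,N-1$:
>
> 1. Draw $\tilde y_1,\dots,\tilde y_K$ independently from the generator with parameters $\theta^t$, and draw a slice $f$.
> 2. Obtain the rank $A_K$ of a new data point and form the residuals (4).
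> 3. Backpropagate: $\widehat G^t=\frac1K\sum_i(\partial_\theta\tilde y_i)^\top r_i$.
> 4. Set $\theta^{t+1}=\theta^t-\gamma\widehat G^t$, and replace each $a_l$ by $\max(a_l,a_{\min})$.

**Theorem 3.** *Fix $d$, $M$, $a_{\min}$ and the sequence of hidden units, and let $\varepsilon>0$. There is $m_0$ such that, for every width $m\ge m_0$ and every $R>0$, there are $D_0$ and $T_0$ with the following property.*

*Take any $D\ge D_0$, $T\ge T_0$ and $K\ge2$, any input network as in Section 2.2, and any $\theta^0\in\Theta$ for which $B(\theta^0)\le R$ and $\mathbb E|u_0|\le R$. Run Algorithm 1 for $N=\lceil DT/\gamma\rceil$ steps. Then*

$$
\lim_{\gamma\to0}\ \sup_{p\in\mathcal P_M}\ \mathbb P\big(W_1(p,\tilde p_{\theta^N})>\varepsilon\big)=0 . \tag{9}
$$

*If $p\in\mathcal P_M$ is fixed and $m_0,D_0,T_0$ are allowed to depend on it, then also*

$$
\lim_{\gamma\to0}\ \mathbb P\Big(\min_{t\le N}\|\tilde p_{\theta^t}-p\|_2>\varepsilon\Big)=0 . \tag{10}
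$$

Since $\int|\tilde p-p|=2\int_{\mathbb B}(p-\tilde p)_+\le C\|\tilde p-p\|_2$, statement (10) also gives an iterate that is accurate in total variation.

The bound on the density can be removed by dithering.

**Corollary 1.** *Let $0<\varepsilon<1$. Let the data have an arbitrary distribution $P$ on $\mathbb B$, and compute each rank for $(1-\varepsilon)y+\varepsilon e$, where $e$ is independent and uniform on $\mathbb B$. Under the conditions of Theorem 3 with $M=1/(\varepsilon^d\operatorname{vol}\mathbb B)$,*

$$
\lim_{\gamma\to0}\ \sup_P\ \mathbb P\big(W_1(P,\tilde p_{\theta^N})>3\varepsilon\big)=0 .
$$

*Proof.* The dithered point has a pdf in $\mathcal P_M$ and lies within $2\varepsilon$ of $y$. ∎

This includes atoms and data on manifolds. Unbounded data can first be mapped into the ball, with accuracy measured in the new coordinates. For example, $\frac2\pi\arctan$ sends every univariate pdf bounded by a multiple of $(1+y^2)^{-1}$ into some $\mathcal P_M$.

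### 5.2 A gradient inequality from the top layers

Write $\mathcal L(\theta)$ for the loss of $\tilde p_\theta$. With the noises held fixed, let $J_l=\partial u_D/\partial u_l$, and let $\Delta_lu_D$ be the componentwise Laplacian of $u_D$ with respect to $u_l$. The next two lemmas are proved in the Appendix.

**Lemma 3.** *Fix the architecture, $K$, and $s\in(1,\beta)$. On bounded subsets of $\Theta$, the first and second derivatives of $\mathcal L$ and the moment $\mathbb E|\widehat G|^s$ are bounded, uniformly in $p\in\mathcal P_M$. The map $\theta\mapsto\tilde p_\theta\in L^2$ is continuous. Moreover,*

$$
\mathbb E\widehat G=\nabla\mathcal L=\mathbb E\big[(\partial_\theta\tilde y)^\top\rho(\tilde y)\big], \tag{11}
$$

$$
D\,\partial_{a_l}\mathcal L=\mathbb E\big[\operatorname{tr}\big(J_l^\top\nabla\rho(\tilde y)J_l\big)+\rho(\tilde y)\cdot\Delta_lu_D\big]. \tag{12}
$$

**Lemma 4.** *For every $m$ and $R$ there are $D_1$ and $\Lambda>0$ such that $\mathcal L(\theta)\le\Lambda$ whenever $D\ge D_1$, $B(\theta)\le R$, $\mathbb E|u_0|\le R$ and $p\in\mathcal P_M$.*

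We measure the descent available in layer $l$ by

$$
\Gamma_l=D\Big(|\partial_{H_l}\mathcal L|^2+\sum_{j=1}^m|\partial_{c_{lj}}\mathcal L|^2+\min(\partial_{a_l}\mathcal L,0)^2\Big)^{1/2}.
$$

The variance counts only when the gradient increases it, since that move is never clipped.

**Lemma 5.** *For every $m$ and $\eta>0$ there is $\delta\in(0,1)$, independent of $D$, of $p\in\mathcal P_M$ and of the input network, with the following property. If some layer $l$ satisfies*

$$
\frac1D\sum_{k=l}^D|\theta_k|\le\delta\qquad\text{and}\qquad\Gamma_l\le\delta,
$$

*then $\tilde p_\theta$ is $(m,\eta)$-balanced.*

*Proof.* We take $\delta$ small relative to the constants $C$ below. By (2) and the chain rule, for every value of the noise,

$$
|J_l-I|+|\Delta_lu_D|\le C\delta . \tag{13}
$$

Put $n_k=\sqrt{2a_k/D}\,z_k$ and $Z=\max_{l\le k\le D}|n_l+\dots+n_k|$. Doob's inequality gives $(\mathbb EZ^{2d})^{1/(2d)}\le C\sqrt\delta$.

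*Condition (B1).* By (12), (13) and Lemma 2(b),

$$
-\delta\le D\,\partial_{a_l}\mathcal L\le\mathbb E\operatorname{div}\rho(\tilde y)+C\delta\big(1+\|\tilde p_\theta\|_2^2\big).
$$

Inserting (7) and absorbing the last term gives $\|\tilde p_\theta\|_2^2\le C$. Consequently,

$$
\mathbb E\operatorname{div}\rho(\tilde y)\ge-C\delta,\qquad \mathbb E|\rho(\tilde y)|^\beta\le C . \tag{14}
$$

*Condition (B2).* Move $(H_l,c_{l1},\dots,c_{lm})$ in the direction $(I+H_l/D,\,c_{l1}/D,\dots,c_{lm}/D)$, whose norm is at most $\sqrt d+1$. The derivative of $u_l$ in this direction is $\bar u_l/D$. So (11) gives

$$
\big|\mathbb E[\rho(\tilde y)\cdot J_l\bar u_l]\big|\le(\sqrt d+1)\delta .
$$

To compare $J_l\bar u_l$ with $\tilde y$, let $e_k=(\partial u_k/\partial u_l)\bar u_l-u_k$. Then $e_l=-n_l$ and, for $k>l$,

$$
e_k=e_{k-1}+\frac1D\nabla v_k(u_{k-1})e_{k-1}+\frac1D\big[\nabla v_k(u_{k-1})u_{k-1}-v_k(u_{k-1})\big]-n_k .
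$$

Summing and using (2) yields $\max_k|e_k|\le C\delta(1+\max_k|e_k|)+Z$. Hence $|J_l\bar u_l-\tilde y|=|e_D|\le C(\delta+Z)$. By Hölder's inequality and (14),

$$
\big|\mathbb E[\tilde y\cdot\rho(\tilde y)]\big|\le C\sqrt\delta .
$$

Lemma 2(c) now gives $\mathbb E|\tilde y|\le C$.

*Condition (B3).* Let $X=\max_{l-1\le k\le D}|u_k-\tilde y|$. By (1) and (2), $X\le C\delta(1+|\tilde y|+X)+2Z$, so $\mathbb EX\le C\sqrt\delta$. Each $\phi_j$ is bounded and Lipschitz, so

$$
\mathbb E|\phi_j(u_{l-1})-\phi_j(\tilde y)|^{2d}\le C\sqrt\delta\qquad(j\le m).
$$

By (11), $D\,\partial_{c_{lj}}\mathcal L=\mathbb E[\phi_j(u_{l-1})J_l^\top\rho(\tilde y)]$, and this vector has norm at most $\delta$. Using (13), (14) and Hölder's inequality, we obtain

$$
\big|\mathbb E[\phi_j(\tilde y)\rho(\tilde y)]\big|\le C\delta^{1/(4d)} .
$$

All three errors are at most $\eta$ when $\delta$ is small enough. ∎

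Counting the layers to which Lemma 5 applies gives the key estimate. Put $\mathcal G(\theta)=D^{-1}\big(\sum_l\Gamma_l^2\big)^{1/2}$.

**Lemma 6.** *Let $\delta$ be as in Lemma 5 and put $\lambda=\delta^2/2$. If $\tilde p_\theta$ is not $(m,\eta)$-balanced and $1+B(\theta)\le\delta\sqrt D$, then*

$$
\sqrt D\,\mathcal G(\theta)\ge\frac{\lambda}{1+B(\theta)} . \tag{15}
$$

*Proof.* Write $B=B(\theta)$ and $n=\lfloor\delta^2D/(1+B)^2\rfloor$. Then $1\le n\le D$ and $n\ge\delta^2D/(2(1+B)^2)$. By the Cauchy–Schwarz inequality,

$$
\frac1D\sum_{k>D-n}|\theta_k|\le B\sqrt{n/D}\le\delta .
$$

Lemma 5 therefore forces $\Gamma_l>\delta$ in each of the top $n$ layers. Thus $D\mathcal G^2\ge n\delta^2/D\ge\delta^4/(2(1+B)^2)$. ∎

### 5.3 Proof of Theorem 3

By Lemma 2(d), we can choose $\epsilon\in(0,\varepsilon/2)$ so that $\mathcal L\le2\epsilon$ implies $W_1\le\varepsilon$. Take $m_0$ and $\eta$ from Theorem 2, using its second statement when proving (10). For $m\ge m_0$ and $R>0$, take $D_1,\Lambda$ from Lemma 4 and $\delta,\lambda$ from Lemma 6. Define

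$$
B_*=(1+R)e^{2\Lambda/\lambda},\qquad D_0=\max\{D_1,(B_*/\delta)^2\},\qquad T_0=3\Lambda B_*^2/\lambda^2 .
$$

**Step 1: exact gradients decrease the loss.** Let $\bar\theta^t$ be the iterates from $\theta^0$ when $\widehat G^t$ is replaced by $\nabla\mathcal L(\bar\theta^t)$. Write $\mathcal L_t=\mathcal L(\bar\theta^t)$, $B_t=B(\bar\theta^t)$ and $d_t=|\bar\theta^{t+1}-\bar\theta^t|$. Consider the compact convex set

$$
\Theta_*=\big\{\theta\in\Theta:|\theta-\theta^0|\le\sqrt{2\Lambda(DT+1)}+1\big\}.
$$

By Lemma 3, for all small $\gamma\le1$ and all $p\in\mathcal P_M$, both $\gamma|\nabla\mathcal L|$ and $\gamma|\nabla^2\mathcal L|$ are at most one on $\Theta_*$. As long as the iterates stay in $\Theta_*$, the descent inequality for projected gradient steps gives

$$
\mathcal L_t-\mathcal L_{t+1}\ge\frac{d_t^2}{2\gamma},\qquad d_t\ge\gamma\,\mathcal G(\bar\theta^t). \tag{16}
$$

Since $0\le\mathcal L_t\le\Lambda$, the Cauchy–Schwarz inequality gives $|\bar\theta^t-\theta^0|\le\sqrt{2\Lambda\gamma t}$. Each step has length at most one, and $\gamma N\le DT+1$. By induction, this distance bound holds for all $t\le N$, and (16) holds for all $t<N$.

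**Step 2: they reach a balanced model.** Suppose that none of $\bar\theta^0,\dots,\bar\theta^{N-1}$ gives an $(m,\eta)$-balanced model. Whenever $t<N$ and $1+B_t\le B_*$, Lemma 6 applies. Since $B_{t+1}\le B_t+d_t/\sqrt D$, it follows from (15) and (16) that

$$
\mathcal L_t-\mathcal L_{t+1}\ge\frac\lambda2\,\frac{d_t}{\sqrt D\,(1+B_t)}\ge\frac\lambda2\log\frac{1+B_{t+1}}{1+B_t}.
$$

So $\mathcal L_t+\frac\lambda2\log(1+B_t)$ does not increase. By induction, $1+B_t\le B_*$ for all $t\le N$. Applying (15) and (16) once more, we find

$$
\Lambda\ge\mathcal L_0-\mathcal L_N\ge\frac{N\gamma\lambda^2}{2DB_*^2}\ge\frac{T_0\lambda^2}{2B_*^2}=\frac32\Lambda ,
$$

which is impossible. Hence some $\bar\theta^{t_*}$ with $t_*<N$ gives a balanced model. Theorem 2 and (16) yield $\mathcal L_N\le\mathcal L_{t_*}\le\epsilon$. In the setting of (10), Theorem 2 also yields $\|\tilde p_{\bar\theta^{t_*}}-p\|_2\le\epsilon$.

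**Step 3: the stochastic iterates follow.** This is a standard stochastic approximation argument (Kushner and Yin, 2003). Here $C'$ may depend on everything except $\gamma$ and $p$.

Let $\tau$ be the first $t\le N$ with $|\theta^t-\bar\theta^t|>1$, and let $\tau=N$ if there is none. Before time $\tau$ we have $\theta^t\in\Theta_*$. By (11),

$$
\mathcal M_t=\gamma\sum_{k<\min(t,\tau)}\big(\widehat G^k-\nabla\mathcal L(\theta^k)\big)
$$

is a martingale. Fix $s\in(1,\beta)$, so that $s<2$. The Burkholder–Davis–Gundy inequality and Lemma 3 give

$$
\mathbb E\max_{t\le N}|\mathcal M_t|^s\le C'N\gamma^s\le C'\gamma^{s-1}.
$$

Consider a clipped coordinate whose increments before clipping have partial sums $\sigma_t$. Its value at time $t\geq1$ is

$$
a^t=\max\Big\{a^0+\sigma_t,\ a_{\min}+\max_{1\le k\le t}(\sigma_t-\sigma_k)\Big\}.
$$

So every coordinate is a 2-Lipschitz function of its partial sums in the maximum norm. Hence, for $t\le\tau$,

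$$
|\theta^t-\bar\theta^t|\le C'\max_{k\le N}|\mathcal M_k|+C'\gamma\sum_{k<t}|\theta^k-\bar\theta^k| .
$$

By Gronwall's lemma, $\max_{t\le\tau}|\theta^t-\bar\theta^t|\le C'\max_k|\mathcal M_k|$. When the right side is less than one, $\tau=N$. Therefore $\max_{t\le N}|\theta^t-\bar\theta^t|\to0$ in probability as $\gamma\to0$, uniformly in $p$.

On $\Theta_*$, the loss is Lipschitz uniformly in $p$, and $\theta\mapsto\tilde p_\theta\in L^2$ is uniformly continuous. Statements (9) and (10) now follow from Step 2. ∎

## 6 Related Work

Rank-based training was introduced by de Frutos et al. (2024a) and extended to linear slices by de Frutos et al. (2024b). Stein and de Frutos (2026) show that rank histograms approximate $f$-divergences as $K\to\infty$. These results concern the loss rather than its optimization. Ranks of distances to a random point appear in the test of Lemos et al. (2023). Remy et al. (2026) train with a coverage loss of this kind and point out that strict propriety leaves local minima possible. The bracket in (4) comes from differentiating the fair ranked probability score (Ferro, 2014). Lemma 1 is a differentiated form of the decomposition of the Coulomb kernel into balls (Fefferman and de la Llave, 1986).

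Coulomb losses for generators were proposed by Unterthiner et al. (2018), whose analysis lets the generated samples move freely. For the corresponding Wasserstein flow, global convergence on compact spaces is studied by Boufadène and Vialard (2023), and is proved for bounded densities on the torus by Chizat et al. (2026). Two ideas that we use come from this literature: differentiating the field on the support of the model, and adding diffusion to lower the energy. Noise injection also appears in Arbel et al. (2019).

For parametrized generators, Lei et al. (2020) treat one-layer networks. Yang (2022) discusses global convergence for general generators, and obtains a description of the critical points and a toy example. Kang et al. (2026) prove global convergence of a preconditioned kernel method under gradient-dominance and projection-residual assumptions. Theorem 3 needs no such assumption, because the required inequality is proved in Lemma 6.

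The generator (1) is a discretized neural stochastic differential equation (see Kidger et al., 2021). Near-identity layers are known to exclude bad critical points in regression (Bartlett et al., 2018), and related landscape results hold at infinite depth (Lu et al., 2020). Barboni et al. (2022) use residual blocks that are linear in their weights, as we do, and prove convergence when the initial loss is small enough. Bounds obtained by backpropagating through all layers decay exponentially with the size of the weights, so they do not prevent escape to infinity from a general start. The non-integrable bound (15) removes this obstacle. Conditions of that form go back to Cerami (1978) in critical point theory, and a similar growth estimate is used in motion planning by Chitour (2006).

## 7 Conclusion and Future Work

We have proved that one rank per data point, among as few as two model samples, is enough to train a sufficiently large residual generator of the form (1). The result holds in every dimension and from any initialization within a prescribed bound. Its requirements are the same for all densities in $\mathcal P_M$ and, after dithering, for all distributions on the ball.

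The result is qualitative. Theorem 2 rests on compactness, and our depth threshold is exponential in $\Lambda/\lambda$, so we make no claim of efficiency. The hidden units in the residual blocks are fixed, and the proof needs the noise to be parametrized by its variance. The theorem concerns the update (4), not the histogram loss of de Frutos et al. (2024a). For time series, it applies to the joint law of independently sampled windows, but not to forecasting from a continuous history. Explicit rates and the conditional case are the natural next questions.

## Appendix: Missing Proofs

Throughout, $\mathsf k_t$ is the pdf of $\mathcal N(0,2tI)$, that is, the heat kernel.

### A.1 Proof of Lemma 2

(a) The pdfs of $\tilde y-y$ and $y-y'$ are at most $M$. By the Cauchy–Schwarz inequality, that of $\tilde y-\tilde y'$ is at most $\|\tilde p\|_2^2$. The function $|S|^\beta$ is bounded outside $\mathbb B$, and it is integrable on $\mathbb B$ because $(d-1)\beta<d$.

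(b) The first term is bounded by (a) and Jensen's inequality. For the second, (3) gives $\mathbb E|\nabla\rho(\tilde y)|\le\|p-\tilde p\|_2\|\tilde p\|_2+C\le CQ$.

(c) Put $U=\tilde y-\tilde y'$. Since $S$ is odd,

$$
\mathbb E[\tilde y\cdot\rho(\tilde y)]=\mathbb E[\tilde y\cdot\nabla V(\tilde y)]+\mathbb E[\tilde y\cdot S(\tilde y-y)]-\tfrac12\mathbb E[U\cdot S(U)] .
$$

All terms are integrable because $\tilde p$ is regular. We have

$$
\tilde y\cdot\nabla V(\tilde y)\ge\tfrac34(|\tilde y|-3),\qquad \tilde y\cdot S(\tilde y-y)\ge-|S(\tilde y-y)|,\qquad U\cdot S(U)\le\tfrac12|U|+R_1|S(U)| .
$$

Together with (a) and $\mathbb E|U|\le2\mathbb E|\tilde y|$, these give $\mathbb E[\tilde y\cdot\rho(\tilde y)]\ge\frac14\mathbb E|\tilde y|-CQ$.

(d) The upper bound on $\mathcal L$ follows from (6) and (a).

For a unit vector $e$ we have $\Phi(u)-\Phi(e)=\int_0^\infty(\mathsf k_t(e)-\mathsf k_t(u))\,dt$, and for each $u$ the integrand has constant sign. Put $q=p-\tilde p$, which has integral zero. The theorems of Fubini and Plancherel give

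$$
\mathcal L=\frac1{2(2\pi)^d}\int\frac{|\hat q(\xi)|^2}{|\xi|^2}\,d\xi+\mathbb EV(\tilde y)\ge0 .
$$

Let $h$ be 1-Lipschitz with $h(0)=0$. Let $\chi$ be a fixed Lipschitz cutoff equal to one on $2\mathbb B$ and to zero outside $3\mathbb B$. By the formula above and the Cauchy–Schwarz inequality,

$$
\Big|\int h\chi q\Big|\le\|\nabla(h\chi)\|_2\sqrt{2\mathcal L}\le C\sqrt{\mathcal L}.
$$

Also $|h(1-\chi)|\le CV$, and $V$ vanishes on the support of $p$, so $|\int h(1-\chi)q|\le C\mathcal L$. Taking the supremum over $h$ gives the bound on $W_1$. ∎

### A.2 Proof of Lemma 3

For $\theta$ in a bounded set, $\bar u_D$, $u_D$ and their first two derivatives in $\theta$ are bounded by a polynomial in $|z_1|,\dots,|z_D|$. Put $t=a_D/D\ge a_{\min}/D$. Then $\tilde p_\theta=\mathbb E\,\mathsf k_t(\cdot-\bar u_D)$. This pdf is uniformly bounded, and it depends continuously on $\theta$ in $L^2$.

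Integrating out the last noise gives

$$
\mathcal L=\mathbb E(\Phi*\mathsf k_t)(\bar u_D-y)-\tfrac12\mathbb E(\Phi*\mathsf k_{2t})(\bar u_D-\bar u_D')+\mathbb E(V*\mathsf k_t)(\bar u_D)+\text{const},
$$

where $\bar u_D'$ is an independent copy of $\bar u_D$. Both $\nabla\Phi$ and $\nabla V$ belong to $L^1+L^\infty$. Hence all derivatives of positive order of these convolutions, in space and in $t$, are bounded for $t$ in compact subsets of $(0,\infty)$. We may therefore differentiate twice under the expectations, with bounds independent of $p$.

The first derivative is

$$
\mathbb E\big[(\partial_\theta\tilde y)^\top\big(S(\tilde y-y)+\nabla V(\tilde y)\big)\big]-\tfrac12\mathbb E\big[(\partial_\theta\tilde y-\partial_\theta\tilde y')^\top S(\tilde y-\tilde y')\big].
$$

Since $S$ is odd, this equals $\mathbb E[(\partial_\theta\tilde y)^\top\rho(\tilde y)]$. With Lemma 1, this proves (11).

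In particular,

$$
\partial_{a_l}\mathcal L=(2a_lD)^{-1/2}\,\mathbb E\big[z_l\cdot J_l^\top\rho(\tilde y)\big].
$$

Gaussian integration by parts in $z_l$ turns the right side into $D^{-1}\mathbb E\operatorname{div}_{u_l}\big(J_l^\top\rho(u_D)\big)$, which is (12). For $l=D$ this step is valid because $\rho$ is bounded and $\nabla\rho\in L^2+L^\infty$. For $l<D$ we first average over $z_D$, on which $J_l$ and $\Delta_lu_D$ do not depend. This replaces $\rho$ by the smooth field $\rho*\mathsf k_t$.

It remains to bound the moment. For $d=1$ the residuals are bounded. For $d\ge2$, the event $f(y)<f(u)$ implies $|x-u|\ge|u-y|/2$. Also $1/\nu(x)\le C(1+|u|)^{d+1}(1+|x-u|)^{d+1}$. Hence

$$
\begin{aligned}
\mathbb E_x\big[\mathbf 1\{f(y)<f(u)\}|\nabla f(u)|^s\big]&\le C\int_{|x-u|\ge|u-y|/2}\nu(x)^{1-s}|x-u|^{(1-2d)s}\,dx\\
&\le C(1+|u|)^{d+1}\big(1+|u-y|^{d-(2d-1)s}\big).
\end{aligned}
$$

The integral converges at infinity, where the exponent is $-(d-2)s-(d+1)$. Since $s<\beta$, we have $(2d-1)s-d<d$. So the last factor has a bounded mean, uniformly in $u$, when $y$ is drawn from $p$ or from $\tilde p_\theta$.

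Given the noise of sample $i$, the $s$-th moment of $r_i$ is thus at most a constant times $(1+|\tilde y_i|)^{d+1}$. Multiplying by $|\partial_\theta\tilde y_i|^s$ and taking expectations completes the proof. ∎

### A.3 Proof of Lemma 4

By Lemma 2(d), it suffices to bound $\mathbb E|\tilde y|$ and $\|\tilde p_\theta\|_2$. The assumption $B(\theta)\le R$ gives $D^{-1}\sum_l|\theta_l|\le R$ and $|\theta_l|/D\le R/\sqrt D$.

Let $Z=\max_k\big|\sum_{l\le k}\sqrt{2a_l/D}\,z_l\big|$, so that $\mathbb EZ\le C\sqrt R$. By (2) and Gronwall's lemma, $|\tilde y|\le e^{CR}(|u_0|+CR+Z)$. This bounds the first moment.

For $l\ge1$, let $q_l$ be the pdf of $u_l$ and put $Y_l=\|q_l\|_2^{-4/d}$. Choose $D_1\ge2$ so large that $|\nabla v_l|/D\le\frac12$ for all $D\ge D_1$. Then $u\mapsto u+v_l(u)/D$ is a diffeomorphism with Jacobian determinant at least $e^{-C|\theta_l|/D}$. It therefore multiplies the squared $L^2$ norm of a pdf by at most $e^{C|\theta_l|/D}$.

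Nash's inequality (Nash, 1958) states that $\|q\|_2^{2+4/d}\le C\|\nabla q\|_2^2$ for every pdf $q\in H^1(\mathbb R^d)$. Along the heat flow, $\frac{d}{dt}\|q\|_2^2=-2\|\nabla q\|_2^2$, so $\|q\|_2^{-4/d}$ grows at rate at least $1/C$. Hence

$$
Y_l\ge e^{-C|\theta_l|/D}\,Y_{l-1}+\frac{a_{\min}}{CD}\qquad(l\ge2).
$$

Iterating gives $Y_D\ge e^{-CR}a_{\min}/(2C)$, which bounds $\|\tilde p_\theta\|_2$ independently of $D$. ∎
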